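\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{fact}[defn]{Fact}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}

\begin{document}

\title{Representing Preference Models by Priority Graphs with Asymptotically Half as Many Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Priority Graphs with Asymptotically Half as Many Nodes}
\institute{}
\maketitle

\begin{abstract}
Priority graphs are the belief bases of Dynamic Preference Logic. Souza and Moreira proved that, over finitely many propositional letters, every conditionally-grounded preference model is induced by such a graph. Their graph has $N$ nodes, one for each cluster of equally preferred worlds. We show that $N/2+O(N\log\log N/\log N)$ nodes suffice, and that the graph may be taken to be a disjoint union of stars. The constant $1/2$ is optimal among all priority graphs, while graphs whose priorities are given by ranks may need $N-1$ nodes. The upper bound follows from a finer one, in terms of the largest number of disjoint pairs of comparable clusters. We also show that for almost all partial orders on $N$ worlds the least number of nodes is $(1/4+o(1))N$. All bounds concern the number of formulas in a graph, not their length.
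\end{abstract}

\section{Introduction}
\label{sec:intro}

Belief Base Change treats the epistemic state of an agent as a finite collection of formulas, some of which she values more than others. In Dynamic Preference Logic \cite{girard} these collections are priority graphs \cite{andreka,liu}: partially ordered sets of formulas, which compare possible worlds by a lexicographic rule.

Liu \cite{liu} showed that every reflexive and transitive frame arises from a priority graph, and Souza et al.~\cite{souzaaaai} used transformations of these graphs to study postulates for iterated revision. Souza and Moreira \cite{source} then proved a representation theorem for models: if worlds are identified with propositional valuations, every preference model is induced by a priority graph. Their graph has one node for each of the $N$ clusters of the model and copies the order of the clusters. This leaves open how much smaller than the model a belief base can be.

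For total preorders, lexicographic comparison is known to be economical. A chain of $k$ formulas can distinguish $2^k$ levels, and Liberatore \cite{liberatore} compares this representation with several others. For arbitrary preorders, the closest results come from order theory. A graph without priorities is an embedding into a Boolean lattice, which may need as many coordinates as there are elements \cite{cubes}. If the coordinates are linear orders, Hiraguchi \cite{hiraguchi} showed that $N/2$ suffice for $N\geq4$. Trotter and Wang \cite{trotterwang} sharpened this to $\max(2,\nu)$, where $\nu$ is the largest number of disjoint comparable pairs. A formula, however, has only two truth values, and encoding $N/2$ linear orders one by one takes about $(N/2)\log N$ formulas. We know of no earlier bound $cN$ with $c<1$ for priority graphs.

In this work, we prove that every model considered by Souza and Moreira is induced by a priority graph with
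$$\frac N2+O\!\left(\frac{N\log\log N}{\log N}\right)$$
nodes, and that $\lfloor N/2\rfloor$ may be needed (Theorem~\ref{teo:main}). More precisely, $\nu+o(\nu)+O(\log N)$ nodes suffice. Thus the bounds of Hiraguchi and of Trotter and Wang persist, up to these error terms, when linear orders are replaced by two-valued criteria with priorities. Very little priority structure is required, since our graphs are disjoint unions of stars. Nevertheless, the saving is impossible for bases stratified by ranks. We also determine the typical number of nodes for partial orders, which is $(1/4+o(1))N$ (Theorem~\ref{teo:typical}).

Section~\ref{sec:models} recalls preference models and priority graphs. In Section~\ref{sec:prior}, we show how priorities save nodes and prove the lower bounds. Section~\ref{sec:small} contains the representation theorem, its consequence for belief change and the typical case. In Section~\ref{sec:final}, we discuss what remains open.

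\section{Preference Models and Priority Graphs}
\label{sec:models}

We fix a finite set $P$ of propositional letters and use the following notions from \cite{liu,source}. All our preference models are conditionally-grounded, so we omit that qualifier.

\begin{defn}
A preference model is a tuple $M=\langle W,\leq,v\rangle$ in which $\emptyset\neq W\subseteq 2^P$, the relation $\leq$ is a preorder on $W$, and $v(p)=\{w\in W\mid p\in w\}$. Its clusters are the classes of the equivalence relation ``$w\leq w'$ and $w'\leq w$''.
\end{defn}

\begin{defn}\label{def:graph}
A priority graph, or P-graph, is a pair $G=\langle\Phi,\prec\rangle$, where $\Phi$ is a finite set of propositional formulas, called nodes, and $\prec$ is a strict partial order on $\Phi$. It induces $M$ if, for all $w,w'\in W$, we have $w\leq w'$ exactly when
\begin{equation}\label{eq:lex}
\forall\varphi\in\Phi:\ (w'\vDash\varphi\Rightarrow w\vDash\varphi)\ \mbox{ or }\ \exists\psi\prec\varphi\,(w\vDash\psi\mbox{ and }w'\nvDash\psi).
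\end{equation}
\end{defn}

Theorem~7 of \cite{source} states that every preference model is induced by a P-graph. To economise on nodes, it helps to describe the contribution of each one. We say that $\varphi$ \emph{refutes} the pair $(w,w')$ if $w'\vDash\varphi$, $w\nvDash\varphi$, and $w,w'$ agree on every $\psi\prec\varphi$.

\begin{fact}\label{fact:refute}
Condition (\ref{eq:lex}) fails iff some node refutes $(w,w')$.
\end{fact}
\begin{proof}
The condition fails at any refuting node. Conversely, suppose it fails at $\varphi$, and take a $\prec$-minimal $\chi\preceq\varphi$ on which $w$ and $w'$ differ. The failure at $\varphi$ forces $w'\vDash\chi$ and $w\nvDash\chi$, so $\chi$ refutes $(w,w')$. \qed
\end{proof}

If two worlds differ on some node, a minimal such node refutes one of the two pairs they form. Hence, when $G$ induces $M$, two worlds agree on all nodes iff they belong to the same cluster. Also, since $W\subseteq2^P$, every union of clusters is defined by a formula, and indeed by arbitrarily many distinct formulas.

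We may therefore replace $M$ by the partially ordered set $X$ of its clusters, and regard nodes as subsets of $X$, with repetitions allowed. Every non-empty poset with at most $2^{|P|}$ elements arises in this way. Call a P-graph \emph{sound} for $X$ if it only refutes pairs $(x,y)$ with $x\not\leq y$. By Fact~\ref{fact:refute}, it induces $X$ iff it is sound and refutes all such pairs. A disjoint union of P-graphs refutes exactly the pairs refuted by its parts, so we can build a representation from sound pieces.

Throughout, $N=|X|$ and $\log$ has base $2$. We call $x,y$ \emph{comparable} if $x<y$ or $y<x$. We write $\nu(X)$ for the largest number of pairwise disjoint comparable pairs, so that $\nu(X)\leq N/2$. For $S\subseteq X$, let $\dn S=\{x\mid x\leq y\mbox{ for some }y\in S\}$, and define $\up S$ dually. A \emph{down-set} is a set with $S=\dn S$. We write $B<C$ if every element of $B$ is strictly below every element of $C$. Finally, $S$ \emph{separates} $(x,y)$ if $y\in S$ and $x\notin S$.

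An isolated node refutes the pairs it separates, so it is sound iff it is a down-set. In particular, $\dn y$ refutes all pairs $x\not\leq y$ with a given $y$, and $X\setminus\up x$ refutes all those with a given $x$.

\section{Priorities and the Number of Nodes}
\label{sec:prior}

We will distinguish three shapes of P-graphs.

\begin{defn}
A P-graph has two levels if it contains no chain $\varphi\prec\psi\prec\chi$. It is a star if one node precedes all the others and there are no further priorities, and a star forest is a disjoint union of stars, possibly including isolated nodes. A P-graph is ranked if there is a map $r:\Phi\to\mathbb N$ such that $\varphi\prec\psi$ iff $r(\varphi)<r(\psi)$.
\end{defn}

\subsection{Sharing a node among several down-sets}

A node only compares elements that agree on its predecessors. It can thus imitate a different down-set in each of the regions that its predecessors determine.

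\begin{prop}\label{prop:share}
Let $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_{r+1}=X$ be down-sets. For $0\leq i\leq r$ and $1\leq j\leq t$, let $S_{ij}$ be a down-set with $D_i\subseteq S_{ij}\subseteq D_{i+1}$. Then a sound two-level P-graph with $r+t$ nodes refutes every pair separated by some $S_{ij}$. For $r=1$, this graph is a star.
\end{prop}
\begin{proof}
Take the nodes $D_1,\dots,D_r$ and $L_j=\bigcup_i(S_{ij}\setminus D_i)$, with the priorities $D_i\prec L_j$ and no others. Two elements agree on $D_1,\dots,D_r$ iff they lie in the same set $D_{i+1}\setminus D_i$, and on this set $L_j$ coincides with $S_{ij}$. So every refuted pair is separated by a down-set, and the graph is sound.

Suppose $S_{ij}$ separates $(x,y)$. Then $y\in D_{i+1}$ and $x\notin D_i$. If $y\in D_i$, the node $D_i$ refutes the pair. If $x\notin D_{i+1}$, the node $D_{i+1}$ does. Otherwise both elements lie in $D_{i+1}\setminus D_i$, and $L_j$ does. \qed
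\end{proof}

The following case is the source of the factor $1/2$. A \emph{block of order $t\geq1$} is a set $B\cup C$ with $|B|=|C|=t$ and $B<C$.

\begin{fact}\label{fact:block}
For every block of order $t$, a sound star with $t+1$ nodes refutes all pairs $x\not\leq y$ with $y$ in the block.
\end{fact}
\begin{proof}
Let $B=\{b_1,\dots,b_t\}$ and $C=\{c_1,\dots,c_t\}$. Apply Proposition~\ref{prop:share} with $r=1$, $D_1=\dn B$, $S_{0j}=\dn b_j$ and $S_{1j}=\dn c_j$. \qed
\end{proof}

\subsection{Limits on what priorities can save}

The \emph{dimension} of $X$ is the least number of linear extensions whose intersection is its order \cite{dushnik}. Priority graphs are known to decompose into linear ones \cite{andreka}, and one linear order per node is enough.

\begin{prop}\label{prop:dim}
If $N\geq2$ and a P-graph with $k$ nodes induces $X$, then $k\geq\log N$ and $k\geq\dim X$.
\end{prop}
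\begin{proof}
Distinct elements differ on some node, so $N\leq2^k$. For each node $\varphi$, list the nodes in an order extending $\prec$ that starts with the predecessors of $\varphi$, followed by $\varphi$. Put $x<_\varphi y$ if $x$ belongs to the first listed node on which $x$ and $y$ differ. This is a linear order. If $x<_\varphi y$, that first node refutes $(y,x)$, so $y\not\leq x$. Hence $<_\varphi$ extends the order of $X$. If $x\not\leq y$, some $\varphi$ refutes $(x,y)$, and then $y<_\varphi x$. So the intersection of the $k$ linear orders is the order of $X$. \qed
\end{proof}

Prioritised bases are often assumed to be ranked. Under that assumption the number of nodes in \cite{source} is almost optimal.

\begin{prop}\label{prop:ranked}
Let $X=\{x_1,\dots,x_N\}$, where $N\geq2$ and $x_i<x_j$ iff $j\geq i+2$. Every ranked P-graph inducing $X$ has at least $N-1$ nodes.
\end{prop}
\begin{proof}
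Consider the least rank containing a node other than $\emptyset$ and $X$, and let $\Phi_0$ be the set of nodes of that rank. These nodes refute the pairs they separate, so they are down-sets. If two elements differ on $\Phi_0$, no node of another rank refutes either of the pairs they form. Thus incomparable elements that differ on $\Phi_0$ are separated in both directions by nodes of $\Phi_0$.

If exactly one of the pairs $\{x_i,x_{i+1}\}$ and $\{x_{i+1},x_{i+2}\}$ differed on $\Phi_0$, a node of $\Phi_0$ would therefore separate $(x_i,x_{i+2})$, although $x_i<x_{i+2}$. Since some consecutive pair differs on $\Phi_0$, all of them do. So for each $i<N$ a node of $\Phi_0$ separates $(x_i,x_{i+1})$. The only down-set that does this is $\{x_1,\dots,x_{i-1},x_{i+1}\}$, and these $N-1$ sets are distinct. \qed
\end{proof}

\section{Small Representations of Preference Models}
\label{sec:small}

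Fact~\ref{fact:block} halves the number of nodes if $X$ can be covered by large disjoint blocks. Many posets admit no such cover. We will show that the obstacle is always a set $I$ whose elements have few comparabilities outside a second set $H$, and that $I\cup H$ can then be treated with little more than $|H|$ nodes.

\subsection{Elements with few comparabilities}

We start with the random sampling argument of F\"uredi and Kahn \cite{furedi}, stated for down-sets.

\begin{fact}\label{fact:sparse}
Let $N\geq2$, $t\geq1$ and $J,Y\subseteq X$, with $|\dn y\cap J|\leq t$ for all $y\in Y$. Then $O(t\log N)$ down-sets separate all pairs $(x,y)\in J\times Y$ with $x\not\leq y$.
\end{fact}
\begin{proof}
Put each element of $J$ into a set $Z$ independently with probability $1/(t+1)$. The down-set $X\setminus\up Z$ separates such a pair if $x\in Z$ and $Z\cap\dn y=\emptyset$. This has probability at least $\frac1{t+1}(1-\frac1{t+1})^t\geq\frac1{e(t+1)}$. After more than $2e(t+1)\ln N$ independent trials, the expected number of unseparated pairs is less than one. \qed
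\end{proof}

\begin{defn}
Let $d\geq0$ be an integer. A $d$-partition of $X$ is a partition into possibly empty sets $I,H,R$ such that each element of $H$ is comparable with some element of $I$, and each element of $I$ is comparable with at most $d$ elements outside $H$.
\end{defn}

\begin{prop}\label{prop:head}
Let $N\geq2$, let $I,H,R$ be a $d$-partition, and put $H^-=H\cap\dn I$. Then $|H|+O((d+1)\log N)$ down-sets separate all pairs $x\not\leq y$ with $x\in H^-$ or $y\notin R$.
\end{prop}
\begin{proof}
Take $X\setminus\up x$ for $x\in H^-$, and $\dn y$ for $y\in H\setminus H^-$. The remaining pairs have $x\in J=X\setminus H^-$ and $y\in I\cup H^-$. For such a $y$ there is $u\in I$ with $y\leq u$. As $\dn u\cap H\subseteq H^-$, the set $\dn y\cap J$ is contained in $\dn u\setminus H$, which has at most $d+1$ elements. Now apply Fact~\ref{fact:sparse}. \qed
\end{proof}

An \emph{arc} is an ordered pair of comparable elements, in either direction. A set of arcs is \emph{$d$-bounded} if all its in-degrees and out-degrees are at most $d$. The next result is a version with capacities of the decomposition of Nemhauser and Trotter \cite{nemhauser}.

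\begin{prop}\label{prop:flow}
For every integer $d\geq1$, there are a $d$-partition $I,H,R$ and a $d$-bounded set of arcs $F$ such that, with $F_R=F\cap(R\times R)$,
$$2d\,(|H|+|R|)\leq|F|+|F_R|.$$
\end{prop}
\begin{proof}
Form a network with a source, a sink and two copies $x',x''$ of each $x\in X$. Join the source to each $x'$, and each $x''$ to the sink, with capacity $d$. For each arc $(x,y)$, join $x'$ to $y''$ with capacity $1$. An integral maximum flow gives a $d$-bounded set $F$.

A cut is described by the set $S$ of those $x$ with $x'$ on the side of the sink, and the set $T$ of those $y$ with $y''$ on the side of the source. Its capacity is $d|S|+d|T|$ plus the number of arcs in $(X\setminus S)\times(X\setminus T)$. Choose a minimum cut $(S,T)$. By the max-flow min-cut theorem:
\begin{enumerate}
\item in $F$, elements of $S$ have out-degree $d$ and elements of $T$ have in-degree $d$;
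\item $F$ contains every arc in $(X\setminus S)\times(X\setminus T)$;
\item $F$ contains no arc in $S\times T$.
\end{enumerate}
The reverse of an arc is an arc, so $(T,S)$ is also a minimum cut. The three statements therefore hold with $S$ and $T$ exchanged as well.

Put $H=S\cap T$, $I=X\setminus(S\cup T)$ and $R=(S\cup T)\setminus H$. By 1, every element of $H\cup R$ has in-degree and out-degree $d$. By 3, an arc of $F$ with one end in $H$ has its other end in $I$. Hence each element of $H$ is comparable with an element of $I$. By 2, $F$ contains every arc $(u,z)$ with $u\in I$ and $z\notin H$, so each $u\in I$ has at most $d$ such arcs. Thus we have a $d$-partition.

Finally, the in-degrees and out-degrees in $H\cup R$ sum to $2d(|H|+|R|)$. This sum counts the arcs of $F_R$ twice and the other arcs of $F$ at most once. \qed
\end{proof}

\subsection{Grouping comparable pairs into blocks}

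When $d$ is large, a $d$-bounded set $F$ yields almost $|F|/(2d)$ disjoint comparable pairs. Since each block costs one extra node, we need these pairs to fall into few blocks. Packings of complete bipartite graphs of fixed size in dense regular graphs are well understood \cite{kuhn,letzter}. Here the degrees are irregular, the density tends to zero and the blocks must grow, so we give a direct proof. It combines the counting of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst} with the standard method of balancing loads by a convex potential.

\begin{prop}\label{prop:pack}
Let $N$ be sufficiently large, and put
$$\lambda=\lceil\log N\rceil,\qquad d=\lceil N/\lambda^2\rceil,\qquad s=\lfloor\lambda/(6\log\lambda)\rfloor.$$
If $Y\subseteq X$ and $F\subseteq Y\times Y$ is a $d$-bounded set of arcs, then $Y$ contains a family of at most $N/s$ pairwise disjoint blocks whose orders sum to at least $|F|/(2d)-3N/s$.
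\end{prop}
\begin{proof}
Put $\eta=1/\lambda$ and $b=\lambda^3$, so that $\eta\leq1/s$ and, for large $N$, $b\leq d$. Let $F(y)=\{x\mid(y,x)\in F\}$, and give $y$ the weight $\omega(y)=|F(y)|/d\leq1$. The total weight is $|F|/d$.

We will choose pairs of sets $(C_1,B_1),(C_2,B_2),\dots$ such that
$$|C_i|=s,\qquad|B_i|=b,\qquad C_i\times B_i\subseteq F,\qquad C_i<B_i\ \mbox{ or }\ B_i<C_i.$$
The sets $C_i$ will be pairwise disjoint, while the sets $B_i$ may overlap. For the pairs chosen so far, define
$$\ell(x)=\sum_{i:\,x\in B_i}\ \sum_{y\in C_i}\frac{\omega(y)}b,\qquad
\ell_0(x)=\frac{|\{y\in\bigcup_iC_i\mid x\in F(y)\}|}d,\qquad u=\ell-\ell_0.$$
We have $\ell_0\leq1$, since $F$ is $d$-bounded. To keep $\ell$ close to $\ell_0$, we use the potential $\Psi=\sum_{x\in X}h(u(x))$, where $h(t)=t^2/(2\eta)$ for $|t|\leq\eta$ and $h(t)=|t|-\eta/2$ otherwise. Initially $\Psi=0$, and for all real $t,\delta$,
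\begin{equation}\label{eq:huber}
|h'(t)|\leq1,\qquad|t|\leq h(t)+\frac\eta2,\qquad h(t+\delta)\leq h(t)+h'(t)\delta+\frac{\delta^2}{2\eta}.
\end{equation}

\emph{Choosing the next pair.} Let $Z$ be the set of elements of weight at least $\eta$ that belong to no $C_i$ so far. If $|Z|<\eta N$, we stop. Otherwise put $g(x)=h'(u(x))$, and for $y\in Z$ let $m(y)$ be the mean of $g$ on $F(y)$. Call an arc $(y,x)\in F$ with $y\in Z$ \emph{good} if $g(x)\leq m(y)+\eta$.

If a proportion $\theta$ of the arcs of $F$ leaving $y$ is good, then $m(y)\geq-\theta+(1-\theta)(m(y)+\eta)$. As $m(y)\leq1$, this gives $\theta\geq\eta/3$. So at least $\eta^2d/3\geq N/(3\lambda^4)$ good arcs leave each $y\in Z$. At least half of all good arcs point in the same direction, upwards or downwards in $X$. For the good arcs $(y,x)$ with this direction, call $y$ a \emph{partner} of $x$. With $\gamma=1/(12\lambda^4)$, there are at least $2\gamma|Z|N$ such arcs. Hence the set $K$ of elements with at least $\gamma|Z|$ partners has size at least $\gamma N$.

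Now select $s$ elements of $Z$, one at a time. For large $N$ we have $s\leq\gamma|Z|/2$, so each element of $K$ always has at least $\gamma|Z|/2$ unselected partners. Some unselected $y$ is thus a partner of a proportion at least $\gamma/2$ of $K$. Select it, and keep in $K$ only the elements of which it is a partner. For large $N$, after $s$ selections,
$$|K|\geq(\gamma/2)^{s+1}N\geq\lambda^{-5(s+1)}N\geq\frac{N^{1/6}}{2\lambda^5}\geq b,$$
where we used $\lambda^{5s}\leq2^{5\lambda/6}\leq(2N)^{5/6}$. The next pair $(C,B)$ consists of the selected elements and any $b$ elements of $K$. It has the required properties, and all arcs in $C\times B$ are good.

\emph{Bounding the potential.} The new pair changes $u$ by
$$\delta=\sum_{y\in C}\omega(y)\left(\frac{\mathbf 1_B}b-\frac{\mathbf 1_{F(y)}}{|F(y)|}\right).$$
Since its arcs are good, $\sum_xg(x)\delta(x)\leq\eta s$. Also $\sum_x|\delta(x)|\leq2s$, and $|\delta(x)|\leq\max(s/b,s/d)=s/b$. By (\ref{eq:huber}), $\Psi$ increases by at most $\eta s+s^2/(b\eta)\leq2\eta s$. The process stops after at most $N/s$ pairs. At that point $\Psi\leq2\eta N$, and therefore $\sum_x|u(x)|\leq3\eta N$. Moreover, by the stopping rule, the elements outside $\bigcup_iC_i$ have total weight at most $2\eta N$.

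\emph{Extracting the blocks.} View $\bigcup_i(C_i\times B_i)$ as a bipartite graph between two copies of $Y$, and give the edge $(y,x)$ the value $\omega(y)/b$. The total value is at least $|F|/d-2\eta N$. The values sum to at most $1$ at each left vertex, and to $\ell(x)\leq1+|u(x)|$ at the right vertex $x$. Decreasing them by at most $3\eta N$ in total gives a fractional matching. Since the bipartite matching polytope is integral, there is a matching with at least $|F|/d-5\eta N$ edges.

As a set of arcs on $Y$, this matching consists of vertex-disjoint directed paths and cycles. Suppose two different cycles contain arcs $(y,x)$ and $(y',x')$ with $y,y'$ in the same $C_i$. Then $x,x'\in B_i$, and we can replace these arcs by $(y,x')$ and $(y',x)$, which merges the cycles. Repeating this leaves at most $N/s$ cycles. Delete one arc from each cycle, and take alternate arcs of each path, starting with the first. We obtain at least
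$$\frac12\left(\frac{|F|}d-5\eta N-\frac Ns\right)\geq\frac{|F|}{2d}-\frac{3N}s$$
arcs without common ends. For each $i$, the ends of those that lie in $C_i\times B_i$, if there are any, form a block whose order is the number of these arcs. \qed
\end{proof}

\subsection{The representation theorem}

We express the error terms through the function
$$\rho(n)=\frac{n\log\log(n+4)}{\log(n+4)},$$
which is increasing and satisfies $\rho(n)=o(n)$ and $\rho(4n)=O(\rho(n))$. All implied constants in this subsection are absolute. We first obtain an error term depending on $N$.

\begin{prop}\label{prop:first}
Every poset $X$ with $N$ elements is induced by a star forest with at most $\nu(X)+O(\rho(N))$ nodes.
\end{prop}
\begin{proof}
For bounded $N$, the isolated nodes $\dn y$ suffice. For large $N$, take $d$ and $s$ from Proposition~\ref{prop:pack}, and $I,H,R,F$ from Proposition~\ref{prop:flow}. Proposition~\ref{prop:head} refutes the pairs $x\not\leq y$ with $y\notin R$ by $|H|+O(N/\log N)$ isolated nodes.

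By Proposition~\ref{prop:pack}, $R$ contains at most $N/s$ disjoint blocks of total order $m\geq|F_R|/(2d)-3N/s$. Take the star of Fact~\ref{fact:block} for each block, and an isolated node $\dn y$ for each of the other $|R|-2m$ elements of $R$. This refutes the pairs with $y\in R$, using at most $|R|-m+N/s$ nodes. The resulting star forest induces $X$, and its number of nodes is at most
$$|H|+|R|-\frac{|F_R|}{2d}+O(N/s)\ \leq\ \frac{|F|}{2d}+O(N/s).$$
A block of order $t$ contains $t$ disjoint comparable pairs. So Proposition~\ref{prop:pack}, applied now to $F$, gives $\nu(X)\geq|F|/(2d)-3N/s$. As $N/s=O(\rho(N))$, the claim follows. \qed
\end{proof}

When $\nu(X)$ is much smaller than $N$, this error term is too large. We reduce it by first removing an antichain and its neighbours, as in the usual reduction for vertex covers \cite{nemhauser}.

\begin{theo}\label{teo:main}
Let $M$ be a preference model with $N\geq2$ clusters, and let $\nu$ be the largest number of disjoint pairs of comparable clusters. Then $M$ is induced by a star forest with at most
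$$\nu+O(\rho(\nu)+\log N)$$
nodes, and hence with at most $N/2+O(\rho(N))$ nodes.

Conversely, for all integers $t,N$ with $4\leq2t\leq N\leq2^{|P|}$, there is a preference model with $N$ clusters and $\nu=t$ that is not induced by any P-graph with fewer than $t$ nodes.
\end{theo}
\begin{proof}
Let $X$ be the poset of clusters. For an antichain $I$, let $\Gamma(I)$ be the set of elements comparable with some element of $I$. Choose $I$, possibly empty, maximising $|I|-|\Gamma(I)|$. Put $H=\Gamma(I)$ and $R=X\setminus(I\cup H)$. This is a $0$-partition.

Let $H'\subseteq H$, and let $I'$ be the set of elements of $I$ comparable with some element of $H'$. Then $\Gamma(I\setminus I')\subseteq H\setminus H'$, so maximality gives $|I'|\geq|H'|$. By Hall's theorem $H$ can be matched into $I$, and therefore
$$|H|+\nu(R)\leq\nu.$$
Next, remove from $R$ a largest family of disjoint comparable pairs. What remains is an antichain $I''$. The set $I\cup I''$ is an antichain too, and $|\Gamma(I\cup I'')|\leq|H|+2\nu(R)$. By maximality $|I''|\leq2\nu(R)$, so $|R|\leq4\nu$.

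Proposition~\ref{prop:head} refutes the pairs $x\not\leq y$ with $x\in H^-$ or $y\notin R$ by $|H|+O(\log N)$ isolated nodes. The set $I\cup(H\setminus H^-)$ is contained in $\up I$, which is disjoint from $\dn R$. So one more isolated node, $\dn R$, leaves only the pairs inside $R$.

Apply Proposition~\ref{prop:first} to $R$. Its forest consists of isolated down-sets of $R$ and of stars built from down-sets of $R$ by Proposition~\ref{prop:share}. Each pair $x\not\leq y$ in $R$ is separated by an isolated node or by one of the sets $S_{ij}$. Replace all these down-sets, and the sets $D_1$, by their downward closures in $X$. This preserves inclusions and does not change intersections with $R$. Rebuilding the stars in $X$, we get a sound star forest of the same size that refutes all pairs $x\not\leq y$ in $R$. In total we have used at most
$$|H|+O(\log N)+\nu(R)+O(\rho(4\nu))\leq\nu+O(\rho(\nu)+\log N)$$
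nodes.

For the converse, take the standard example of Dushnik and Miller \cite{dushnik}. It has elements $a_1,\dots,a_t,b_1,\dots,b_t$, and its only strict relations are $a_i<b_j$ for $i\neq j$. Add $N-2t$ elements comparable with nothing, so that $\nu=t$. A linear extension can put $b_i$ before $a_i$ for at most one $i$. The dimension is thus at least $t$, and Proposition~\ref{prop:dim} applies. \qed
\end{proof}

In particular, the least number of nodes that suffices for all preference models over $P$ is $(1/2+o(1))2^{|P|}$ as $|P|\to\infty$. This holds both for arbitrary P-graphs and for star forests. For ranked P-graphs the number is at least $2^{|P|}-1$, by Proposition~\ref{prop:ranked}.

The theorem carries over to belief change. In \cite{source}, a \emph{grounded} P-graph is a P-graph together with a formula defining the set $W$ of worlds, so it induces a unique model. A \emph{dynamic operator} $\star$ sends a model $M$ and a formula $\varphi$ to a model $\star(M,\varphi)$ on the same worlds. Given a grounded P-graph inducing $M$, keep its grounding formula and replace its graph by the forest of Theorem~\ref{teo:main} for $\star(M,\varphi)$, or by the empty graph if that model has one cluster. This transformation represents $\star$, and its outputs have at most $|W|/2+O(\rho(|W|))$ nodes however often it is iterated. The constant cannot be lowered for all operators, since an operator may return the standard example.

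\subsection{Typical models}

Most partial orders need only half as many nodes as the worst ones. We say that \emph{almost all} partial orders have a property if the proportion of partial orders on a fixed $N$-element set that have it tends to $1$ as $N\to\infty$. We use two known results, both also recalled in \cite[Section~1.1]{biro}.
\begin{itemize}
\item Kleitman and Rothschild \cite{kleitman} showed that almost all partial orders are the disjoint union of three antichains $A,E,B$, which we call layers. Here $A$ and $B$ are the sets of minimal and maximal elements, $A<B$, and both $|A|$ and $|B|$ are $(1/4+o(1))N$.
\item Erd\H{o}s, Kierstead and Trotter \cite{ekt} showed that, for some constant $c$, almost all partial orders have dimension greater than $N/4-cN/\log N$.
\end{itemize}
The latter authors also proved that $N/4$ linear orders almost always suffice. To match this with formulas, we let each node imitate four down-sets.

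\begin{theo}\label{teo:typical}
For every $\varepsilon>0$, almost all partial orders on $N$ worlds are induced by a two-level P-graph with at most $(1/4+\varepsilon)N$ nodes, and by no P-graph with fewer than $(1/4-\varepsilon)N$ nodes.
\end{theo}
\begin{proof}
The lower bound follows from \cite{ekt} and Proposition~\ref{prop:dim}. For the upper bound, fix an integer $s>9/\varepsilon$ and put $\delta=9^{-s}/(3s)$. We may assume that $X$ has layers $A,E,B$ as above.

We may also assume that, for all $U\subseteq A\cup B$ and $V\subseteq E$ of size at least $\delta N$, the proportion of comparable pairs in $U\times V$ lies in $[1/3,2/3]$. Indeed, given the layers, the order is determined by a subset of $(A\cup B)\times E$, a set with at most $N^2/4$ elements. By Hoeffding's inequality, at most
$$3^N\cdot4^N\cdot2^{N^2/4}\cdot2e^{-\delta^2N^2/18}$$
layered orders violate the assumption. This is negligible, since the orders of height at most two already number at least $2^{\lfloor N^2/4\rfloor}$.

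Split $E$ into $E'$ and $E''$, with sizes differing by at most one. A \emph{tile} consists of $s$-element sets $A_0\subseteq A$, $B_0\subseteq B$, $C'\subseteq E'$ and $C''\subseteq E''$ such that $A_0<C'$ and $C''<B_0$, while no pair in $A_0\times C''$ or in $C'\times B_0$ is comparable.

We choose disjoint tiles for as long as each of $A,B,E',E''$ has at least $N/s$ unused elements. To find the next tile, start with the unused parts of $E'$ and $E''$ as candidates for $C'$ and $C''$. Pick the $2s$ elements of $A_0\cup B_0$ one at a time, so that each has the required relation to at least a third of both candidate sets, and discard the other candidates. The candidate sets always have at least $9^{-s}N/s\geq\delta N$ elements. By our assumption, fewer than $2\delta N$ elements are unsuitable at each step. As $2\delta N+s<N/s$ and $s\leq\delta N$ for large $N$, the tile can be completed. We end with at most $N/(4s)$ tiles and at most $4N/s+o(N)$ unused elements.

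For a tile, enumerate $A_0,B_0,C',C''$ as $a_j,b_j,c'_j,c''_j$, with $1\leq j\leq s$. Put
$$D_1=\dn C'',\qquad D_2=A\cup(E'\setminus C')\cup C'',\qquad D_3=X\setminus\up C',$$
$$S_{0j}=\dn c''_j,\qquad S_{1j}=D_2\setminus\up a_j,\qquad S_{2j}=D_2\cup\dn b_j,\qquad S_{3j}=X\setminus\up c'_j.$$
These are down-sets. The incomparabilities in the tile give $\up a_j\cap D_1=\emptyset$ and $\dn b_j\subseteq D_3$, so
$$S_{0j}\subseteq D_1\subseteq S_{1j}\subseteq D_2\subseteq S_{2j}\subseteq D_3\subseteq S_{3j}.$$
Proposition~\ref{prop:share} yields a sound two-level graph with $s+3$ nodes. Through $S_{0j}$ and $S_{3j}$, it refutes all pairs $x\not\leq y$ with $y\in C''$ or $x\in C'$. If $y\in E'$ and $a_j\not\leq y$, then $y\notin C'$, so $S_{1j}$ separates $(a_j,y)$. If $x\in E''$ and $x\not\leq b_j$, then $x\notin C''$, so $S_{2j}$ separates $(x,b_j)$.

Take these graphs for all tiles, together with the isolated nodes $\dn z$ and $X\setminus\up z$ for each unused $z$. All pairs $x\not\leq y$ in $A\times E$ and in $E\times B$ are then refuted, and there are none in $A\times B$. In any other pair, the layer of $x$ contains at most one element of $\dn y$. Three applications of Fact~\ref{fact:sparse} refute those pairs with $O(\log N)$ isolated nodes. For large $N$, the total is at most
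$$(s+3)\frac N{4s}+\frac{8N}s+o(N)\leq\left(\frac14+\varepsilon\right)N,$$
as required. \qed
\end{proof}

\section{Final Considerations}
\label{sec:final}

We have strengthened the representation theorem of Souza and Moreira by determining, asymptotically, how many nodes it requires. Models with $N$ clusters need $(1/2+o(1))N$ nodes in the worst case, and almost all partial orders need $(1/4+o(1))N$. Two levels of priority attain both bounds. The comparison with Proposition~\ref{prop:ranked} gives a quantitative reason to allow partially ordered priorities in a belief base: ranked bases can need about twice as many formulas.

Our results count formulas, and the individual formulas may be long. The results are also asymptotic, and the proofs give no saving for small $N$. Finally, we have not shown that the term $\rho(N)$ is necessary. It remains open whether $N/2+O(\log N)$ nodes, or even $N/2+O(1)$, always suffice, and whether more than two levels of priority help at that precision.

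\begin{thebibliography}{99}

\bibitem{andreka}
Andr\'eka, H., Ryan, M., Schobbens, P.Y.: Operators and laws for combining preference relations. Journal of Logic and Computation \textbf{12}, 13--53 (2002)

\bibitem{biro}
Bir\'o, C., Hamburger, P., Kierstead, H.A., P\'or, A., Trotter, W.T., Wang, R.: Random bipartite posets and extremal problems. arXiv:2003.07935 (2020)

\bibitem{dushnik}
Dushnik, B., Miller, E.W.: Partially ordered sets. American Journal of Mathematics \textbf{63}, 600--610 (1941)

\bibitem{ekt}
Erd\H{o}s, P., Kierstead, H.A., Trotter, W.T.: The dimension of random ordered sets. Random Structures and Algorithms \textbf{2}, 253--275 (1991)

\bibitem{furedi}
F\"uredi, Z., Kahn, J.: On the dimensions of ordered sets of bounded degree. Order \textbf{3}, 15--20 (1986)

\bibitem{girard}
Girard, P.: Modal Logic for Belief and Preference Change. Ph.D. thesis, Stanford University (2008)

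\bibitem{hiraguchi}
Hiraguchi, T.: On the dimension of partially ordered sets. Science Reports of Kanazawa University \textbf{1}, 77--94 (1951)

\bibitem{kleitman}
Kleitman, D.J., Rothschild, B.L.: Asymptotic enumeration of partial orders on a finite set. Transactions of the American Mathematical Society \textbf{205}, 205--220 (1975)

\bibitem{kst}
K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P.: On a problem of K. Zarankiewicz. Colloquium Mathematicum \textbf{3}, 50--57 (1954)

\bibitem{kuhn}
K\"uhn, D., Osthus, D.: Packings in dense regular graphs. Combinatorics, Probability and Computing \textbf{14}, 325--337 (2005)

\bibitem{letzter}
Letzter, S., Methuku, A., Sudakov, B.: Packing subgraphs in regular graphs. arXiv:2509.26180 (2025)

\bibitem{liberatore}
Liberatore, P.: Representing states in iterated belief revision. arXiv:2305.09200 (2023)

\bibitem{liu}
Liu, F.: Reasoning about Preference Dynamics. Springer (2011)

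\bibitem{nemhauser}
Nemhauser, G.L., Trotter, L.E.: Vertex packings: structural properties and algorithms. Mathematical Programming \textbf{8}, 232--248 (1975)

\bibitem{source}
Souza, M., Moreira, \'A.: Bringing belief base change into dynamic epistemic logic. arXiv:1912.10515 (2019)

\bibitem{souzaaaai}
Souza, M., Moreira, \'A., Vieira, R.: Iterated belief base revision: a dynamic epistemic logic approach. In: Proceedings of AAAI (2019)

\bibitem{cubes}
Trotter, W.T.: Embedding finite posets in cubes. Discrete Mathematics \textbf{12}, 165--172 (1975)

\bibitem{trotterwang}
Trotter, W.T., Wang, R.: Dimension and matchings in comparability and incomparability graphs. Order \textbf{33}, 101--119 (2016)

\end{thebibliography}

\end{document}
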